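\documentclass[10pt]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ens}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\st}{\;\middle|\;}
\newcommand{\Tinf}{T_{\mathrm{inf}}}
\newcommand{\Tsup}{T_{\mathrm{sup}}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\epsilon}{\varepsilon}

\title{A direct proof of the Hu--Olive formulas for the extreme values of the minimal null control time of one-dimensional linear hyperbolic systems}
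\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider one-dimensional first-order linear hyperbolic systems with time-independent coefficients and distinct nonzero Lipschitz speeds, controlled from one end of the interval.
Hu and Olive computed the infimum and the supremum of the minimal null control time over all bounded internal coupling matrices, for an arbitrary boundary coupling matrix.
We give a short proof of their theorem under the same assumptions.
It uses no backstepping transformation, no adjoint system and no spectral argument.
Its main ingredients are one estimate along the characteristics, the Fredholm alternative and a count of dimensions.
\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.} 35L40, 93B05

\section{Introduction and main result}

\subsection{Problem description}

This article concerns the time needed to bring to rest the solutions of the system
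\begin{equation}\label{syst}
\begin{dcases}
\frac{\partial y}{\partial t}(t,x)+\Lambda(x)\frac{\partial y}{\partial x}(t,x)=M(x)y(t,x), \\
y_-(t,1)=u(t), \quad y_+(t,0)=Qy_-(t,0), \\
y(0,x)=y^0(x),
\end{dcases}
\end{equation}
where $t>0$ and $x \in (0,1)$.
The state $y$ has $n=m+p$ components, with $m,p \geq 1$.
The first $m$ of them form the vector $y_-$, the last $p$ form $y_+$, and $u$ is the control.
The speeds are the entries of $\Lambda=\diag(\lambda_1,\ldots,\lambda_n) \in C^{0,1}([0,1])^{n \times n}$, and they satisfy
\begin{equation}\label{speeds}
\lambda_1(x)<\cdots<\lambda_m(x)<0<\lambda_{m+1}(x)<\cdots<\lambda_n(x), \quad \forall x \in [0,1].
\end{equation}
The internal coupling matrix $M \in L^{\infty}(0,1)^{n \times n}$ and the boundary coupling matrix $Q \in \R^{p \times m}$ are arbitrary.
The notion of solution is recalled in Section \ref{sect notations}.

\begin{definition}
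For $T>0$, let $N_T$ be the vector space of those $y^0 \in L^2(0,1)^n$ for which some control $u \in L^2(0,T)^m$ gives $y(T,\cdot)=0$.
The system \eqref{syst} is \textbf{null controllable in time $T$} when $N_T=L^2(0,1)^n$.
The infimum of all such times is the \textbf{minimal null control time}, denoted by $\Tinf(\Lambda,M,Q)$.
\end{definition}

The results are expressed by means of the crossing times
$$T_i=\int_0^1 \frac{d\xi}{|\lambda_i(\xi)|} \quad (1 \leq i \leq n), \qquad T_{n+1}=0,$$
the last equality being a convention.
By \eqref{speeds},
\begin{equation}\label{order}
T_1<\cdots<T_m, \qquad T_{m+1}>\cdots>T_n>T_{n+1}.
\end{equation}

\subsection{The $LCU$ decomposition}

We describe $Q$ as in \cite{HO22}.
Gaussian elimination without permutations produces an invertible lower triangular matrix $L \in \R^{p \times p}$ and an upper triangular matrix $U \in \R^{m \times m}$ with unit diagonal such that
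\begin{equation}\label{LCU}
LQU=Q^0,
\end{equation}
where $Q^0$ has entries in $\ens{0,1}$, with at most one $1$ in each row and in each column.
Let $(r_1,c_1),\ldots,(r_\rho,c_\rho)$ be the positions of these ones, with $r_1<\cdots<r_\rho$ and $\rho=\rank Q$.

Write $Q_{[i,j]}$ for the upper left $i \times j$ block of $Q$.
Since $L$ and $U$ are triangular, we have $Q^0_{[i,j]}=L_{[i,i]}Q_{[i,j]}U_{[j,j]}$, and so
\begin{equation}\label{rank}
\rank Q_{[i,j]}=\#\ens{k \st r_k \leq i, \ c_k \leq j}.
\end{equation}
In particular, the pairs $(r_k,c_k)$ depend only on $Q$.
Finally, let $\rho_0$ be the largest $i \in \ens{0,\ldots,p}$ such that the first $i$ rows of $Q$ are linearly independent.
Formula \eqref{rank} with $(i,j)=(\rho_0,m)$ gives
\begin{equation}\label{rk=k}
r_k=k \quad \text{ for } 1 \leq k \leq \rho_0.
\end{equation}

\subsection{Literature}

Null controllability in time $T_m+T_{m+1}$ goes back to Russell \cite{Rus78}, and Weck \cite{Wec82} found the minimal time for $M=0$.
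Coron and Nguyen \cite{CN19,CN21a} lowered Russell's time when suitable leading minors of $Q$ are nonzero.
Hu and Olive determined the minimal time when $\rank Q=p$ in \cite{HO21a}, and showed in \cite{HO21b} how it can depend on $M$ for $2 \times 2$ systems.
In \cite{HO22} they obtained, for every $Q$, its smallest and largest values with respect to $M$.
This is the theorem that we prove again here.
A broader account can be found in the survey \cite{HO26}.

The proof in \cite{HO22} begins with a backstepping transformation, which requires solving the kernel equations of \cite{HDMVK16,HVDMK19}.
Further changes of unknown replace $Q$ by $Q^0$, and a second Volterra transformation cancels a part of the new coupling.
Another part is then removed by a compactness-uniqueness theorem for the adjoint system, which ends with the Fattorini--Hautus test.
Two of these steps have since been improved.
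Hu, Olive and Xin \cite[Theorem 3.1]{HOX26} avoid the second Volterra transformation by a suitable choice of the first kernel.
Olive \cite{Oli26}, extending \cite[Appendix A]{KL23}, proves a more general compactness-uniqueness theorem, which dispenses with one of the estimates of \cite{HO22}.
We know of no earlier proof of the full theorem that avoids the kernel equations.

\subsection{Main result and comments}

Let $\Tinf(\Lambda,Q)$ and $\Tsup(\Lambda,Q)$ be the infimum and the supremum of $\Tinf(\Lambda,M,Q)$ over all $M \in L^{\infty}(0,1)^{n \times n}$.
Set
\begin{align*}
T_* &=\max\ens{\max_{1 \leq k \leq \rho} (T_{m+r_k}+T_{c_k}), \quad T_{m+1}, \quad T_m}, \\
T^* &=\max\ens{\max_{1 \leq k \leq \rho_0} (T_{m+k}+T_{c_k}), \quad T_{m+\rho_0+1}+T_m},
\end{align*}
where a maximum over an empty set of indices is omitted.
The following result is \cite[Theorem 1.11]{HO22}.

\begin{theorem}\label{main thm}
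Let $\Lambda \in C^{0,1}([0,1])^{n \times n}$ be diagonal and satisfy \eqref{speeds}, and let $Q \in \R^{p \times m}$.
Then:
\begin{enumerate}[(i)]
\item\label{item inf}
$\Tinf(\Lambda,Q)=T_*$.
\item\label{item sup}
$\Tsup(\Lambda,Q)=T^*$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof also shows that both values are attained.
The first one is attained at $M=0$.
The second one is attained at every $M$ if $\rho_0=p$, and at a matrix with a single nonzero entry if $\rho_0<p$ (see \eqref{special M}).
\end{remark}

\begin{remark}
Beyond elementary analysis, we use two results without proof.
One is the well-posedness of \eqref{syst}, stated in Section \ref{sect sol}.
The other is the following part of the Fredholm alternative: if $K$ is a compact operator on a Hilbert space, then the range of $\Id+K$ has finite codimension.
\end{remark}

\subsection{Outline of the proof}

After a rescaling which removes the diagonal of $M$, we work on the system \eqref{syst} itself.
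Here are the steps, together with the origin of the ideas that we borrow.

\begin{enumerate}[1)]
\item
In Section \ref{sect estimate} we bound the oscillation of each component along its own characteristics.
This one estimate shows that $M$ changes the solution only by a bounded function, and it also gives a uniqueness property in triangles.
It rests on the transversality of different families of characteristics, which was used to obtain compactness in \cite{NRL86} and, for exact controllability, in \cite{HO21a}.

\item
In Section \ref{sect inf} we prove item \ref{item inf}.
A bounded function cannot cancel an unbounded one, so the obstructions found for $M=0$ persist for every $M$.
The gap between $L^{\infty}$ and $L^2$ is exploited in the same way in \cite{HO21b,HO22}, but after backstepping.

\item
In Section \ref{sect codim} we show that, if $N_{T_0}$ has finite codimension, then the system is null controllable in every time $T>T_0$.
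General principles of this kind are proved in \cite{KL23,Oli26}.
Here it is enough to combine controllability in large time with the stationarity argument familiar from Kalman's finite-dimensional theory.
A dual form of that argument is one of the steps in \cite{CN21a,HO22}.

\item
In Section \ref{sect sup} we prove that $N_{T^*}$ has finite codimension, and we deduce item \ref{item sup}.
This is the main new step.
The map $u \mapsto y(T,\cdot)$ is not suited to a perturbation argument, since for $M=0$ its range has infinite codimension as soon as $\rho_0<p$.
We therefore replace the condition $y(T,\cdot)=0$ by other conditions, some of them on the side $x=0$.
They imply $y(T,\cdot)=0$ for every $M$, and they define a surjective map for $M=0$.
The closest earlier argument is in \cite{CN21b}, where control up to a finite-dimensional space is obtained without backstepping, for time-dependent couplings and under conditions on the minors of $Q$.
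\end{enumerate}

\section{Notations and solution along the characteristics}\label{sect notations}

Identities between functions hold almost everywhere, and ``bounded'' means essentially bounded.
We write $R_T=[0,T] \times [0,1]$.

\subsection{Solution along the characteristics}\label{sect sol}

For $1 \leq i \leq n$ and $s \in \R$, set
$$\phi_i(x)=\int_0^x \frac{d\xi}{\lambda_i(\xi)}, \qquad \gamma_i(s)=\ens{(s+\phi_i(x),x) \st 0 \leq x \leq 1}.$$
The curves $\gamma_i(s)$ are the characteristics of the $i$-th family.
Note the signs: $\phi_i(1)=-T_i$ for $i \leq m$, and $\phi_i(1)=T_i$ for $i>m$.

A solution to \eqref{syst} in $R_T$ is a function $y \in L^2(R_T)^n$ with the following properties.
For every $i$ and almost every $s$, the component $y_i$ is absolutely continuous on the arc $\gamma_i(s) \cap R_T$, and
\begin{equation}\label{ODE}
\frac{d}{dx}\, y_i(s+\phi_i(x),x)=\sum_{j=1}^n \frac{m_{ij}(x)}{\lambda_i(x)}\, y_j(s+\phi_i(x),x).
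\end{equation}
Moreover, the traces of $y$, which are given by the values at the ends of these arcs, satisfy the initial and boundary conditions.

For every $y^0 \in L^2(0,1)^n$ and $u \in L^2(0,T)^m$ there is exactly one solution.
It belongs to $C^0([0,T];L^2(0,1)^n) \cap C^0([0,1];L^2(0,T)^n)$, and
\begin{equation}\label{well posed}
\max_{t \in [0,T]} \norm{y(t,\cdot)}_{L^2}+\max_{x \in [0,1]} \norm{y(\cdot,x)}_{L^2} \leq C\left(\norm{y^0}_{L^2}+\norm{u}_{L^2}\right),
\end{equation}
with $C$ independent of $y^0$ and $u$.
This classical fact follows from a fixed point argument, see e.g. \cite[Appendix A]{CHOS21}.
Solutions can be restricted, concatenated and translated in time.

\subsection{Removal of the diagonal terms}

Multiply each $y_i$ by $\exp\left(-\int_0^x m_{ii}(\xi)/\lambda_i(\xi) \, d\xi\right)$.
This usual change of unknown cancels the term $j=i$ in \eqref{ODE} and keeps the other coefficients bounded.
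It does not alter $\Lambda$ or $Q$, and it acts invertibly on states and on controls, so it preserves the minimal null control time.
We may therefore assume, \emph{in the rest of the article}, that
\begin{equation}\label{zero diag}
m_{ii}=0 \quad \text{ for } 1 \leq i \leq n.
\end{equation}

\subsection{The case $M=0$}\label{sect M=0}

We always denote by $\bar{y}$ the solution with the same data $y^0,u$ as $y$, but with $M$ replaced by $0$.
For $j \leq m$, we gather $y^0_j$ and $u_j$ into one function $v_j \in L^2(0,T+T_j)$:
$$v_j(-\phi_j(x))=y^0_j(x) \quad (0<x<1), \qquad v_j(T_j+t)=u_j(t) \quad (0<t<T).$$
Thus $v_j$ is imposed by the initial data on $(0,T_j)$, and choosing $u_j$ amounts to choosing $v_j$ on $(T_j,T+T_j)$.
Each $\bar{y}_i$ is constant along its characteristics, so that
\begin{equation}\label{free}
\bar{y}_j(t,x)=v_j(t-\phi_j(x)) \quad (1 \leq j \leq m).
\end{equation}
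In particular, $\bar{y}_-(\cdot,0)=v$ on $(0,T)$.
If $T \geq T_{m+1}$, we also have $\bar{y}_{m+i}(T,x)=(Qv)_i(T-\phi_{m+i}(x))$ for $1 \leq i \leq p$.
In that case, up to $C^1$ changes of variable,
\begin{equation}\label{final}
\begin{aligned}
&\bar{y}_j(T,\cdot) \text{ is the restriction of } v_j \text{ to } (T,T+T_j), && 1 \leq j \leq m, \\
&\bar{y}_{m+i}(T,\cdot) \text{ is the restriction of } (Qv)_i \text{ to } (T-T_{m+i},T), && 1 \leq i \leq p.
\end{aligned}
\end{equation}

\section{An estimate along the characteristics}\label{sect estimate}

\begin{lemma}\label{lem osc}
Let $y$ be a solution in $R_T$, and let $D \subset R_T$ be a compact set whose intersection with each characteristic is connected.
Denote by $\mu_i(s)$ the minimum of $|y_i|$ on $\gamma_i(s) \cap D$ and by $\omega_i(s)$ the oscillation $\max y_i-\min y_i$ on this arc, both being $0$ if the arc is empty.
Then
\begin{equation}\label{osc}
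\norm{\omega_i}_{L^{\infty}(\R)} \leq C\Big(\norm{y}_{L^1(D)}+\sum_{j=1}^n \norm{\mu_j}_{L^1(\R)}\Big), \quad 1 \leq i \leq n,
\end{equation}
where $C$ depends only on $\Lambda$ and $M$.
\end{lemma}

\begin{proof}
By \eqref{ODE} and \eqref{zero diag},
\begin{equation}\label{osc 1}
\omega_i(s) \leq C\sum_{j \neq i} \int_0^1 |\mathbf{1}_D\, y_j|(s+\phi_i(x),x) \, dx.
\end{equation}
Integration in $s$ gives $\norm{\omega_i}_{L^1(\R)} \leq C\norm{y}_{L^1(D)}$ for every $i$.
Next, the point $(t,x)$ lies on $\gamma_j(t-\phi_j(x))$, so that $|\mathbf{1}_D\, y_j|(t,x) \leq (\mu_j+\omega_j)(t-\phi_j(x))$.
We insert this into \eqref{osc 1}:
$$\omega_i(s) \leq C\sum_{j \neq i} \int_0^1 (\mu_j+\omega_j)\big(s+\phi_i(x)-\phi_j(x)\big) \, dx \leq C'\sum_{j \neq i} \norm{\mu_j+\omega_j}_{L^1(\R)}.$$
The last inequality is a change of variable.
It is allowed because, for $j \neq i$, the function $\phi_i'-\phi_j'=1/\lambda_i-1/\lambda_j$ is continuous and has no zero in $[0,1]$.
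Together with the bound on $\norm{\omega_j}_{L^1(\R)}$, this proves \eqref{osc}.
\end{proof}

We apply the lemma twice, first in the whole rectangle and then in triangles.

\begin{proposition}\label{prop bounded}
For every $T>0$ there is $C>0$ such that, for all $y^0$ and $u$,
$$\norm{(y-\bar{y})(T,\cdot)}_{L^{\infty}(0,1)}+\norm{(y_--\bar{y}_-)(\cdot,0)}_{L^{\infty}(0,T)} \leq C\left(\norm{y^0}_{L^2}+\norm{u}_{L^2}\right).$$
\end{proposition}

\begin{proof}
Take $D=R_T$ and put $E=\norm{y^0}_{L^2}+\norm{u}_{L^2}$.
We bound $\mu_j(s)$ by the value of $|y_j|$ at the earliest point of $\gamma_j(s) \cap R_T$, which lies on a side of $R_T$.
By \eqref{well posed}, the right-hand side of \eqref{osc} is then at most $CE$.
As $\bar{y}_i$ is constant on $\gamma_i(s) \cap R_T$, the oscillation of $y_i-\bar{y}_i$ on this arc is at most $CE$.

If $i \leq m$, this difference vanishes at the earliest point, so it is bounded by $CE$ on the arc, ends included.
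If $i>m$, its value at the earliest point is either $0$ or a component of $Q(y_--\bar{y}_-)(s,0)$, which we have just bounded.
The same conclusion follows, with a larger $C$.
\end{proof}

\begin{proposition}\label{prop triangle}
Let $m<i \leq n$ and $0<a \leq 1$, with $\phi_i(a) \leq T$.
Let $y$ be a solution in $R_T$ such that
$$y(\cdot,0)=0 \ \text{ in } (T-\phi_i(a),T), \qquad y_j(T,\cdot)=0 \ \text{ in } (0,a) \ \text{ for every } j<i.$$
Then $y(T,\cdot)=0$ in $(0,a)$.
\end{proposition}

\begin{proof}
For $T-\phi_i(a) \leq \sigma \leq T$, consider the curved triangle
$$D_\sigma=\ens{(t,x) \in R_T \st t-\phi_i(x) \geq \sigma}.$$
Its points satisfy $x<a$, except possibly for the vertex $(T,a)$.
Along a characteristic of the $j$-th family, the derivative of $t-\phi_i(x)$ with respect to $t$ is $1-\lambda_j/\lambda_i$.
It is positive if $j<i$ and nonpositive if $j \geq i$.
Hence the intersection of this characteristic with $D_\sigma$ is connected and, when it is not empty:
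\begin{itemize}
\item
If $j<i$, the characteristic, followed forward in time, stays in $D_\sigma$ until it reaches $t=T$ or $x=0$.
\item
If $j \geq i$, the characteristic, followed backward in time, stays in $D_\sigma$ until it reaches $x=0$.
\end{itemize}
In both cases $y_j$ vanishes at the point reached.
Thus Lemma \ref{lem osc} applies in $D_\sigma$ with $\mu_j=0$ for all $j$, and it gives
$$\norm{y}_{L^{\infty}(D_\sigma)} \leq C\norm{y}_{L^1(D_\sigma)},$$
with $C$ independent of $\sigma$.
If $y=0$ in $D_{\sigma+h}$, the right-hand side is at most $Ch\norm{y}_{L^{\infty}(D_\sigma)}$, because $D_\sigma \setminus D_{\sigma+h}$ has area at most $h$.
For $0<h<1/C$, it follows that $y=0$ in $D_\sigma$.
Starting from $D_T$, which has zero area, we obtain $y=0$ in $D_{T-\phi_i(a)}$ after finitely many steps.
Taking the trace at $t=T$ ends the proof.
\end{proof}

\section{Smallest value of the minimal null control time}\label{sect inf}

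\begin{proof}[Proof of item \ref{item inf} of Theorem \ref{main thm}]
With $v$ as in Section \ref{sect M=0}, set $w=U^{-1}v$.
By \eqref{LCU} and the form of $U$,
\begin{equation}\label{w}
LQv=Q^0w, \qquad w_j-v_j \text{ is a linear combination of } v_{j+1},\ldots,v_m.
\end{equation}

\begin{enumerate}[1)]
\item
Suppose that \eqref{syst} is null controllable in time $T$.
Fix $f \in L^2(0,1)$ which is unbounded on every open subinterval, for instance $f(x)=\sum_{l \geq 1} 2^{-l}|x-a_l|^{-1/4}$ with $(a_l)$ dense in $(0,1)$.
Given $j \in \ens{1,\ldots,n}$, take $y^0_j=f$, all the other components of $y^0$ equal to zero, and a control such that $y(T,\cdot)=0$.
By Proposition \ref{prop bounded}, the function $\bar{y}(T,\cdot)$ is bounded.

If we had $T<T_j$, the characteristics of the $j$-th family issued from some open subinterval of $\ens{t=0}$ would reach $\ens{t=T}$ and carry $f$ to $\bar{y}_j(T,\cdot)$, which would then be unbounded.
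Hence $T \geq T_j$ for every $j$.

\item
Now let $1 \leq k \leq \rho$ and make the same choice of data with $j=c_k$.
By \eqref{final} and \eqref{order}, the functions $(Qv)_i$ with $i \leq r_k$ are bounded on $(T-T_{m+r_k},T)$.
Since $L$ is lower triangular, so is $w_{c_k}=(LQv)_{r_k}$.

On $(0,T_{c_k})$, we have $v_l=0$ for $l>c_k$, because $y^0_l=0$ and $T_l>T_{c_k}$.
There, $w_{c_k}=v_{c_k}$ is a reparametrization of $f$, so it is unbounded on every open subinterval.
The subintervals $(0,T_{c_k})$ and $(T-T_{m+r_k},T)$ of $(0,T)$ must therefore be disjoint, which means that $T \geq T_{m+r_k}+T_{c_k}$.
We have proved that
\begin{equation}\label{lower}
\Tinf(\Lambda,M,Q) \geq T_* \quad \text{ for every } M.
\end{equation}

\item
Finally, let $M=0$ and $T=T_*$, and let $y^0$ be arbitrary.
By \eqref{w} we can choose $v_j$ on $(T_j,+\infty)$, successively for $j=m,\ldots,1$, so that
$$w_j=0 \quad \text{ in } (T_j,+\infty).$$
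Then $v=Uw$ vanishes after the time $T_m \leq T$.
Moreover, $(Qv)_i=(L^{-1}Q^0w)_i$ is a linear combination of the $w_{c_k}$ with $r_k \leq i$.
These functions vanish on $(T-T_{m+i},T)$, because $T-T_{m+i} \geq T-T_{m+r_k} \geq T_{c_k}$.
By \eqref{final}, $\bar{y}(T,\cdot)=0$.
Hence $\Tinf(\Lambda,0,Q)=T_*$. \qedhere
\end{enumerate}
\end{proof}

\section{Reduction to finite codimension}\label{sect codim}

We first need null controllability in some time, however large.
This is a weak form of Russell's theorem.
We include a proof valid for our coefficients, based on the classical exchange of the roles of $t$ and $x$ (see \cite{Cir69,LR03}).

\begin{lemma}\label{lem large}
The system \eqref{syst} is null controllable in time $5\theta$, where $\theta=\max_{i,x} 1/|\lambda_i(x)|$.
\end{lemma}

\begin{proof}
Given $y^0$, let $y$ be the solution in $R_{3\theta}$ with $u=0$, and let $g$ be the extension of $y(\cdot,0)$ by zero to $\R$.
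Note that $g_+=Qg_-$.
We solve \eqref{ODE} in the strip $\R \times [0,1]$ with the data $g$ at $x=0$, that is,
\begin{equation}\label{sideways}
z_i(t,x)=g_i(t-\phi_i(x))+\sum_{j=1}^n \int_0^x \frac{m_{ij}(\xi)}{\lambda_i(\xi)}\, z_j\big(t-\phi_i(x)+\phi_i(\xi),\xi\big) \, d\xi.
\end{equation}
Successive approximations converge in $C^0([0,1];L^2(\R)^n)$, since the $k$-th power of the integral operator has norm at most $C^k/k!$.

At a point of the region $\ens{a+\theta x<t<b-\theta x}$, equation \eqref{sideways} involves only values of $z$ in that region.
By Gronwall's lemma in the variable $x$, it has at most one $L^2$ solution there.
For $(a,b)=(0,3\theta)$, the function $y$ is such a solution, so $z=y$ for $\theta<t<2\theta$.
For $(a,b)=(3\theta,+\infty)$, the zero function is one, so $z=0$ for $t>4\theta$.

Consequently, the function equal to $y$ for $t<2\theta$ and to $z$ for $t>\theta$ solves \eqref{syst} in $R_{5\theta}$, the control being the trace of its first $m$ components at $x=1$.
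It vanishes at $t=5\theta$.
\end{proof}

\begin{proposition}\label{prop count}
If $N_{T_0}$ has finite codimension in $L^2(0,1)^n$ for some $T_0>0$, then the system \eqref{syst} is null controllable in every time $T>T_0$.
\end{proposition}

\begin{proof}
Let $d$ be this codimension, and set $\epsilon=(T-T_0)/(d+1)$ and $V_k=N_{T_0+k\epsilon}$ for $k \geq 0$.
Extending controls by zero shows that $V_k \subset V_{k+1}$.
At most $d$ of these inclusions are strict, so $V_k=V_{k+1}$ for some $k \leq d$.
Since the coefficients do not depend on time, for every $l$ the space $V_{l+1}$ consists exactly of the states that can be steered into $V_l$ in time $\epsilon$.
Hence $V_l=V_{l+1}$ implies $V_{l+1}=V_{l+2}$, and the sequence is constant from the index $k$ on.
By Lemma \ref{lem large}, its constant value is $L^2(0,1)^n$.
In particular, $N_T=V_{d+1}=L^2(0,1)^n$.
\end{proof}

\section{Largest value of the minimal null control time}\label{sect sup}

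Throughout this section we write
$$\tau=T_{m+\rho_0+1}.$$

\subsection{Null controllability up to a finite-dimensional space}

\begin{proposition}\label{prop codim}
The space $N_{T^*}$ has finite codimension in $L^2(0,1)^n$.
\end{proposition}

\begin{proof}
Let $T=T^*$.
Whether $\rho_0$ is zero or not, we have $T \geq T_{m+1}$, so that \eqref{final} is available.
For $1 \leq k \leq \rho_0$, define $x_k \in [0,1)$ by $\phi_{m+k}(x_k)=\tau$.
Consider the linear map
$$F(y^0,u)=\Big(y_-(T,\cdot), \quad y_-(\cdot,0)|_{(T-\tau,T)}, \quad \big(y_{m+k}(T,\cdot)|_{(x_k,1)}\big)_{1 \leq k \leq \rho_0}\Big).$$
We view its values as elements of $Z=L^2(X)$, where $X$ is a finite disjoint union of bounded intervals, one for each scalar component.
Let $\bar{F}$ be the same map with $\bar{y}$ in place of $y$.

\begin{enumerate}[1)]
\item
\emph{If $F(y^0,u)=0$, then $y(T,\cdot)=0$.}

This is clear when $\rho_0=p$, since then $\tau=0$ and all the $x_k$ are zero.
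Let $\rho_0<p$ and put $x_{\rho_0+1}=1$.
The boundary condition gives $y(\cdot,0)=0$ in $(T-\tau,T)$.
Let $1 \leq k \leq \rho_0+1$, and suppose that $y_j(T,\cdot)=0$ in $(0,1)$ for all $j<m+k$, as is the case for $k=1$.
Proposition \ref{prop triangle}, with $i=m+k$ and $a=x_k$, yields
$$y(T,\cdot)=0 \quad \text{ in } (0,x_k).$$
If $k \leq \rho_0$, then $y_{m+k}(T,\cdot)$ also vanishes in $(x_k,1)$, and we can pass to $k+1$.
For $k=\rho_0+1$ we obtain the claim.

\item
\emph{There is a bounded linear map $J:Z \to L^2(0,T)^m$ such that $\bar{F}(0,Jg)=g$ for all $g \in Z$.}

For $y^0=0$, the function $v_j$ is zero on $(0,T_j)$ and is at our disposal on $(T_j,T+T_j)$.
By \eqref{free} and \eqref{final}, solving $\bar{F}(0,u)=g$ amounts to prescribing
$$v_j \ \text{ on } (T-\tau,T+T_j) \quad (1 \leq j \leq m), \qquad (Qv)_k \ \text{ on } (T-T_{m+k},T-\tau) \quad (1 \leq k \leq \rho_0).$$
The first requirement can be met because $T-\tau \geq T_m$.
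For the second one, split $(T-T_{m+1},T-\tau)$ into the intervals
$$I_i=(T-T_{m+i},\,T-T_{m+i+1}), \quad 1 \leq i \leq \rho_0.$$
On $I_i$, the prescribed functions are $(Qv)_1,\ldots,(Qv)_i$.
Let $j=\max\ens{c_1,\ldots,c_i}$.
For $k \leq i$ we have $T_{c_k} \leq T-T_{m+k} \leq T-T_{m+i}$, so $v_1,\ldots,v_j$ are all at our disposal on $I_i$.
By \eqref{rank} and \eqref{rk=k}, the matrix $Q_{[i,j]}$ has rank $i$.
On $I_i$, we define $(v_1,\ldots,v_j)$ by applying a fixed right inverse of this matrix to the prescribed functions, and we set $v_l=0$ for $l>j$.
Finally, we set $v=0$ on $(0,T-T_{m+1})$.
The resulting control $u=Jg$ is linear and continuous in $g$.

\item
\emph{Conclusion.}

Write $F(0,Jg)=g+Kg$, where $Kg=(F-\bar{F})(0,Jg)$.
By Proposition \ref{prop bounded},
$$\norm{Kg}_{L^{\infty}(X)} \leq C\norm{g}_Z.$$
It is classical that such an operator is compact on $Z$, and we recall why.
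Let $(e_l)$ be an orthonormal basis of $Z$.
For almost every $\xi \in X$, the inequality $|\sum_l \alpha_l (Ke_l)(\xi)| \leq C(\sum_l \alpha_l^2)^{1/2}$ holds simultaneously for all finitely supported rational sequences $(\alpha_l)$.
Hence $\sum_l |(Ke_l)(\xi)|^2 \leq C^2$, and integration over $X$ shows that $K$ is a Hilbert--Schmidt operator.

By the Fredholm alternative, the range $W$ of $\Id+K$ has finite codimension in $Z$.
The space of all $y^0$ such that $F(y^0,0) \in W$ is the kernel of a linear map into $Z/W$, so it has finite codimension as well.
For such a $y^0$, choose $g$ with $g+Kg=-F(y^0,0)$.
Then $F(y^0,Jg)=0$, and $y^0 \in N_T$ by the first step. \qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of the second part of Theorem \ref{main thm}}

\begin{proof}[Proof of item \ref{item sup} of Theorem \ref{main thm}]
Propositions \ref{prop codim} and \ref{prop count} give $\Tinf(\Lambda,M,Q) \leq T^*$ for every $M$.
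In the other direction, \eqref{lower} and \eqref{rk=k} show that $\Tinf(\Lambda,M,Q)$ is always at least $T_m$, and at least $T_{m+k}+T_{c_k}$ for $k \leq \rho_0$.
This settles the case $\rho_0=p$.
When $\rho_0<p$, it remains to find one matrix $M$ such that $\Tinf(\Lambda,M,Q) \geq \tau+T_m$.

We use a one-entry variant of the example in \cite{HO22}.
Let $i=m+\rho_0+1$, and let the only nonzero entry of $M$ be
\begin{equation}\label{special M}
m_{i,m}=1-\frac{\lambda_i}{\lambda_m}, \quad \text{ so that } \quad \frac{m_{i,m}}{\lambda_i}=\phi_i'-\phi_m'.
\end{equation}
Suppose that the system is null controllable in time $T$.
By \eqref{lower}, $T \geq \max\ens{T_m,T_{m+1}}$.
Take an initial state with $y^0_m=1$ and a control such that $y(T,\cdot)=0$.

For this $M$ we have $y_j=\bar{y}_j$ for all $j \neq i$.
By \eqref{final}, it follows that $v_m=0$ in $(T,T+T_m)$, and that $(Qv)_k=0$ in $(T-\tau,T)$ for $k \leq \rho_0$.
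By the definition of $\rho_0$, row $\rho_0+1$ of $Q$ is a linear combination of the preceding rows (it is zero if $\rho_0=0$).
Hence $y_i(\cdot,0)=0$ in $(T-\tau,T)$.

For $s \in (T-\tau,T)$, the characteristic $\gamma_i(s)$ joins $(s,0)$ to a point $(T,x)$ with $0<x<1$.
Integrating \eqref{ODE} along it and using \eqref{free}, we find
$$0=\int_0^x (\phi_i'-\phi_m')(\xi)\, v_m\big(s+\phi_i(\xi)-\phi_m(\xi)\big) \, d\xi=\int_s^{T-\phi_m(x)} v_m(t) \, dt=\int_s^T v_m(t) \, dt.$$
Differentiation in $s$ gives $v_m=0$ in $(T-\tau,T)$.
Since $v_m=1$ in $(0,T_m)$, these two subintervals of $(0,T)$ are disjoint.
Thus $T \geq \tau+T_m$, as required.
\end{proof}

\end{document}
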